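# A short proof of the SVD compression bound for the Tensor Infinite Arnoldi method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicit restart of the tensor infinite Arnoldi method (TIAR) compresses a polynomial Krylov basis by a truncated singular value decomposition. Mele and Jarlebring bounded the resulting errors, in the basis and in the Arnoldi relation, by multiples of the first discarded singular value. We give a short and self-contained proof. The compression is a projection that commutes with differentiation, so the residual is a constant function and can be read off at the origin. This also replaces their constant $\gamma+\log(d+1)+(d+1)\|\underline H_k\|$ by $\|\underline H_k\|$. The original statement defines a cutoff through the last retained singular value, whereas its proof uses the first discarded one. We prove the bound with the latter cutoff in full generality. With the cutoff as printed, we prove it for unrestarted factorizations with a constant starting function and the original decay constant, and we show by an example that it can fail after a restart.

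## 1 Introduction

Let $\Omega\subseteq\mathbb C$ be an open disk with center zero, and let $M:\Omega\to\mathbb C^{n\times n}$ be analytic. The *nonlinear eigenvalue problem* (NEP) asks for $\lambda\in\Omega$ and $v\neq0$ with
$$M(\lambda)v=0 .$$
We write $M_i:=M^{(i)}(0)$ and assume that $M_0$ is invertible.

The infinite Arnoldi method of Jarlebring, Michiels and Meerbergen [3] solves the NEP by running the Arnoldi process on the integration operator
$$
\mathcal B\psi(\theta):=\int_0^\theta\psi(t)\,dt+\sum_{i\ge0}\frac{B^{(i)}(0)}{i!}\psi^{(i)}(0),
\qquad B(\lambda):=M_0^{-1}\frac{M_0-M(\lambda)}{\lambda}.
$$
TIAR [2] stores the basis as a tall matrix and a small tensor. A Krylov–Schur restart [6] does not shrink the tall matrix, so it is followed by a truncated singular value decomposition (SVD). Compressions of this kind are also used in TOAR [4] and CORK [7].

For TIAR, the effect of the compression was bounded by Mele and Jarlebring [5, Theorem 12]. This is the main error estimate of their paper, and theirs is the only proof that we know. It estimates each of the $d+1$ coefficients of the residual, where $d$ is the degree of the basis. It also relies on a decay estimate [5, Theorem 9], obtained from the Toeplitz structure of the tensor of the Krylov sequence. Such structure has recently been exploited for parameterized linear systems in [1].

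We derive both results from the identity $(\mathcal B\psi)'=\psi$, which is built into the construction in [3]. It shows that $d$ of the $d+1$ coefficients of the residual vanish, and it gives the decay without any computation with tensors. From [5] we keep the last step, in which one sum is split at an index $s$ and its tail is bounded by Cauchy's estimate.

Section 2 fixes the notation and proves the decay. Section 3 states and proves the compression bound. Section 4, which is not needed for that proof, settles the discrepancy between the statement and the proof in [5] concerning the index $s$. All references to [5] are to the arXiv version of June 2016.

## 2 TIAR factorizations and differentiation

### 2.1 Representation and action of the operator

For a matrix polynomial $F(\theta)=\sum_i\theta^iF_i$ we set $\|F\|_T^2:=\sum_i\|F_i\|_F^2$. Orthonormality of the columns of $F$ and the condition number $\kappa(F)$ refer to the matrix obtained by stacking the $F_i$. The symbol $\|\cdot\|$ denotes the spectral norm. Since $B^{(i-1)}(0)=-M_0^{-1}M_i/i$, the definition of $\mathcal B$ reads
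$$
(\mathcal BF)'=F,\qquad (\mathcal BF)(0)=-M_0^{-1}\sum_{i\ge1}\frac{M_iF_{i-1}}{i}. \tag{1}
$$

As in [5, Section 5], the basis functions are polynomials.

**Definition 1 (TIAR factorization).** Let $Z\in\mathbb C^{n\times r}$ have orthonormal columns, let $A_1,\dots,A_{d+1}\in\mathbb C^{r\times(k+1)}$ with $k\geq1$, and suppose that
$$
\Psi_{k+1}(\theta)=\sum_{i=0}^d\theta^iX_i,\qquad X_i:=ZA_{i+1},
$$
has orthonormal columns $\psi_1,\dots,\psi_{k+1}$. Put $\Psi_k:=\Psi_{k+1}J$, where $J$ consists of the first $k$ columns of $I_{k+1}$. We call $(\Psi_{k+1},\underline H_k)$ a TIAR factorization if $\underline H_k\in\mathbb C^{(k+1)\times k}$ is upper Hessenberg with positive subdiagonal and
$$
\mathcal B\Psi_k=\Psi_{k+1}\underline H_k. \tag{2}
$$

The matrices $A_i$ are the transposed slices of the tensor in [5].

### 2.2 Decay of the coefficients

The compression bound involves a constant $C$ such that
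$$
\|X_i\|=\|A_{i+1}\|\le \frac{C}{i!},\qquad i=0,\dots,d. \tag{3}
$$
Any such constant may be used. The next theorem recovers the one given in [5].

**Theorem 2 (Decay).** *Let $v\ne0$ be a constant function and let $K_m:=[v,\mathcal Bv,\dots,\mathcal B^mv]$. The span of the columns of $K_m$ is invariant under differentiation, and each of its elements satisfies*
$$
\|\psi^{(i)}\|_T\le\kappa(K_m)\,\|\psi\|_T,\qquad i\ge0. \tag{4}
$$
*If the columns of $\Psi_{k+1}$ lie in this span, then (3) holds with $C=\kappa(K_m)$.*

*Proof.* The columns of $K_m$ have degrees $0,\dots,m$, so they are independent. By (1), $K_m'=K_mN$, where $N$ is the upper shift matrix. For $\psi=K_mc$ we get $\psi^{(i)}=K_mN^ic$, and (4) follows from $\|N^ic\|\le\|c\|$. Taking $\psi=\Psi_{k+1}u$ with $\|u\|=1$ gives $i!\,\|X_iu\|=\|\psi^{(i)}(0)\|\le\|\psi^{(i)}\|_T\le\kappa(K_m)$. ∎

Arnoldi steps and Krylov–Schur restarts only apply $\mathcal B$ and form linear combinations. Theorem 2 therefore covers every basis that they produce from a constant function, with $m$ the total number of Arnoldi steps.

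## 3 SVD compression as a projection

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the unfolding $A:=[A_1,\dots,A_{d+1}]$. Fix $1\le\tilde r<r$, and let $U_1$ contain the first $\tilde r$ left singular vectors. Truncating the SVD replaces $Z$ by $\tilde Z:=ZU_1$ and $A_i$ by $\tilde A_i:=U_1^HA_i$. The compressed basis is thus
$$
\tilde\Psi_{k+1}=\Pi\Psi_{k+1},\qquad \tilde\Psi_k=\Pi\Psi_k,\qquad \Pi:=\tilde Z\tilde Z^H,
$$
where $\Pi$ is an orthogonal projector that does not depend on $\theta$.

Fix $R>1$ with $\{|\lambda|\le R\}\subseteq\Omega$. With $\gamma$ the Euler–Mascheroni constant, set
$$
\sigma:=\sigma_{\tilde r+1},\qquad \mu:=\max_{|\lambda|=R}\|M(\lambda)\|,\qquad
\eta_s:=(\gamma+\log(s+1))\max_{1\le i\le s}\|M_i\|,
$$
and $\eta_0:=0$. The constants of [5] are
$$
C_d:=\gamma+\log(d+1)+(d+1)\|\underline H_k\|,\qquad C_s:=\|M_0^{-1}\|(\eta_s+\mu).
$$

**Theorem 3 (Compression).** *Let $(\Psi_{k+1},\underline H_k)$ be a TIAR factorization and let $C$ satisfy (3). Then*
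$$
\|\Psi_{k+1}-\tilde\Psi_{k+1}\|_T\le\sqrt{(d+1)(k+1)}\;\sigma_{\tilde r+1}. \tag{5}
$$
*The residual $\rho:=\mathcal B\tilde\Psi_k-\tilde\Psi_{k+1}\underline H_k$ is a constant function. For every $s\in\{0,\dots,d\}$ such that*
$$
\frac{C(d-s)}{R^s}\le\sigma_{\tilde r+1}, \tag{6}
$$
*and in particular for the smallest one,*
$$
\|\rho\|_T\le\sqrt k\,\big(\|\underline H_k\|+C_s\big)\,\sigma_{\tilde r+1}\le\sqrt k\,(C_d+C_s)\,\sigma_{\tilde r+1}. \tag{7}
$$

*Proof.* Let $E:=(I-\Pi)\Psi_{k+1}=\sum_i\theta^iE_i$. The matrix $[E_0,\dots,E_d]=Z(A-U_1U_1^HA)$ has spectral norm $\sigma$ and $(d+1)(k+1)$ columns. This gives (5) and $\|E_i\|\le\sigma$. Also, $\|E_i\|\le\|X_i\|\le C/i!$.

Differentiating (2) gives $\Psi_k=\Psi_{k+1}'\underline H_k$. Hence $\Psi_k$ has degree less than $d$, and
$$
\rho'=\Pi\,(\Psi_k-\Psi_{k+1}'\underline H_k)=0 .
$$
By (2) we have $\rho=E\underline H_k-\mathcal B(EJ)$. Evaluating at zero with (1), we obtain
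$$
\rho=E_0\underline H_k+M_0^{-1}\sum_{i=1}^d\frac{M_iE_{i-1}J}{i}. \tag{8}
$$

The terms of the sum with $i\le s$ have norm at most $\sigma\|M_i\|/i$. These bounds add up to at most $\eta_s\sigma$, because $\sum_{i=1}^s1/i-\log(s+1)$ increases to $\gamma$. By Cauchy's estimate $\|M_i\|\le i!\,\mu/R^i$, each of the other $d-s$ terms has norm at most $C\mu/R^s$. By (6), these add up to at most $\mu\sigma$. Thus $\|\rho\|\le(\|\underline H_k\|+C_s)\sigma$, and (7) follows since $\rho$ has $k$ columns. ∎

**Remark 4.** Inequality (5) and the outer inequality in (7) are the two conclusions of [5, Theorem 12]. The difference $C_d-\|\underline H_k\|$ arises there from bounding the coefficients of $\theta,\dots,\theta^d$ in $\rho$, all of which are zero.

## 4 The choice of the cutoff

The statement in [5] defines $s$ as the smallest index with
$$
\frac{C(d-s)}{R^s}\le\sigma_{\tilde r}. \tag{9}
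$$
The last estimate of its proof, however, bounds this quotient by $\sigma_{\tilde r+1}$, which is condition (6). We now show that (9) suffices before the first restart, and that the correction to (6) is needed in general.

### 4.1 Before a restart

For an unrestarted factorization with a constant starting function, the span of the basis is invariant under differentiation. The coefficients of $E$ then carry the factors $\sigma$ and $C/i!$ simultaneously.

**Theorem 5.** *Let $(\Psi_{k+1},\underline H_k)$ be a TIAR factorization in which $\psi_1=v$ is constant, and let $C\ge\kappa(K_k)$. Then (7) holds for every $s\in\{0,\dots,d\}$ that satisfies (9).*

*Proof.* By (8) and the estimate of its first $s$ terms, it suffices to show that
$$
T:=\sum_{i=s+1}^d\frac{M_iE_{i-1}J}{i}\qquad\text{satisfies}\qquad\|T\|_F\le\sqrt k\,\mu\sigma .
$$
The Hessenberg form of (2) shows that $\psi_1,\dots,\psi_j$ span the same space as $v,\dots,\mathcal B^{j-1}v$, and that $\psi_j$ has degree $j-1$. In particular $k\le d$. Moreover,
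$$\sigma_{\tilde r}^2\le\|A\|_F^2=k+1\le2k.$$

If $s=d$, then $T=0$. If $s=0$, then $k\le d\le Cd\le\sqrt{k+1}$ forces $k=d=1$, and $T=M_1E_0J$ is a vector of norm at most $\mu\sigma$. So assume $1\le s<d$.

By Theorem 2, $\Psi_{k+1}'=\Psi_{k+1}D$ for a matrix $D$ with $\|D^i\|\le C$ for all $i\geq 0$. Hence $E'=ED$, and $i!\,E_i=E_0D^i=E_1D^{i-1}$ for $i\ge1$. Averaging the two expressions gives
$$
i!\,\|E_i\|=\frac12\left\|[E_0,E_1]\begin{bmatrix}D^i\\ D^{i-1}\end{bmatrix}\right\|\le\frac{C\sigma}{\sqrt2},\qquad i\ge1 .
$$

Write $T$ as the product of the block row with blocks $R^iM_i/i!$ and the block column with blocks $R^{-i}(i-1)!\,E_{i-1}J$, where $s<i\le d$. The row has norm at most $\mu$, since for every unit vector $u$ Parseval's identity gives
$$
\sum_{i\ge0}\Big\|\frac{R^i\,u^HM_i}{i!}\Big\|^2=\frac1{2\pi}\int_0^{2\pi}\|u^HM(Re^{\mathrm it})\|^2\,dt\le\mu^2 .
$$
The column has norm at most $\sqrt{d-s}\;C\sigma/(\sqrt2R^s)$.

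For $j\le s$, the function $\psi_j$ has degree less than $s$, so the $j$th column of $T$ vanishes. Thus $T$ has at most $d-s$ nonzero columns, and by (9),
$$
\|T\|_F\le\sqrt{d-s}\,\|T\|\le\frac{\mu\sigma}{\sqrt2}\cdot\frac{C(d-s)}{R^s}\le\frac{\mu\sigma\,\sigma_{\tilde r}}{\sqrt2}\le\sqrt k\,\mu\sigma. \qquad ∎
$$

### 4.2 After a restart

**Example 6.** Let $n=2$, $R=3/2$ and
$$
M(\lambda)=I+24\lambda\,e_1e_1^T-(\lambda^4+24\lambda^5)\,e_1e_2^T .
$$
For $v=e_2$, formula (1) gives $\mathcal B^jv=\theta^je_2/j!$ for $j\le3$, and
$$
f:=\mathcal B^4v=e_1+\frac{\theta^4}{24}e_2,\qquad g:=\mathcal B^5v=\theta e_1+\frac{\theta^5}{120}e_2 .
$$
Put $\alpha:=\|f\|_T$ and $\beta:=\|g\|_T$, so that $1<\beta<\alpha<1.001$. The six columns of $K_5$ are orthogonal, hence $C:=\kappa(K_5)=6\alpha$.

After five Arnoldi steps, the square Hessenberg matrix is nonzero only on its subdiagonal. Up to scaling, $f$ is therefore the only Ritz function. A Krylov–Schur restart to length $k=1$ gives the TIAR factorization
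$$
\Psi_2=[f/\alpha,\ g/\beta],\qquad \underline H_1=(0,\ \beta/\alpha)^T,\qquad Z=I,\qquad d=5 .
$$
The two rows of $A$ are orthogonal, so
$$
\sigma_1=\sqrt{\alpha^{-2}+\beta^{-2}}>1.4,\qquad \sigma_2=\sqrt{(24\alpha)^{-2}+(120\beta)^{-2}}<0.043 .
$$
Take $\tilde r=1$. Then $\tilde\Psi_2=[e_1/\alpha,\ \theta e_1/\beta]$. Since $\mathcal Be_1=\theta e_1-24e_1$, we have
$$
\|\rho\|_T=24/\alpha>23 .
$$

On the other hand, $C/R^4<1.19<\sigma_1$, so the smallest index satisfying (9) has $s\le4$. We have $\|M_1\|=\|M_4\|=24$ and $M_2=M_3=0$, and therefore
$$
C_d<9,\qquad \eta_s\le24(\gamma+\log5)<53,\qquad \mu\le1+24R+R^4+24R^5<225 .
$$
It follows that
$$\sqrt k\,(C_d+C_s)\,\sigma_2<287\cdot0.043<13<\|\rho\|_T.$$
So the residual bound with the cutoff (9) fails for this factorization, even with the larger constant $C_d$ and with $C$ equal to the condition number of the Krylov matrix.

## 5 Concluding remarks and outlook

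The compression bound and the decay estimate behind it both follow from $(\mathcal B\psi)'=\psi$. Differentiation shifts the Krylov sequence, which gives the decay. It also commutes with the compression, which reduces the residual to the single matrix (8). Since (8) is an identity, it can be evaluated to check a given truncation a posteriori.

Like the theorem in [5], our results concern one compression of an exact factorization. The accumulation of errors over several compressions is not treated here.
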